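\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Irec}{I^{\mathrm{recursive}}}
\newcommand{\Itrue}{I^{\mathrm{true}}}

\title{Directly Bounding Compounding Errors\\ for Reinforcement Learning with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with delayed observations can estimate its current state by rolling a learned model forward, but the errors of the model compound along the way. \citet{wu2025} bound the effect on performance by a geometric sum of one-step errors. Existing proofs of such bounds lift the one-step hypotheses to distributions, construct a coupled Markov chain, or separately control the regularity of intermediate value functions. We prove the theorem, with the same constants, without any of these steps. We let the model and the environment start from \emph{different} states, a device borrowed from the theory of bisimulation metrics. The resulting inequality reproduces itself when averaged over an arbitrary coupling of one transition, so the induction step is a single line. The only fact about the Wasserstein distance that we use, beyond its definition, is the triangle inequality.
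\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is applied to physical systems such as robot arms \citep{mahmood2018} and quadrotors \citep{hwangbo2017}, where measurements take time to arrive. Under an observation delay $\Delta$, the agent at time $t$ knows the old state $s_{t-\Delta}$ and the $\Delta$ actions it has issued since. It can treat this whole record as its state \citep{altman1992,katsikopoulos2003}. It can also forecast $s_t$ by feeding the pending actions, one at a time, to a learned model \citep{walsh2009}. The law of this forecast is called the recursively forecasting belief.

The main theorem of \citet[Theorem~5.5]{wu2025} measures the cost of the second choice. Suppose that the true dynamics are $L_\cP$-Lipschitz, the value function is $L_V$-Lipschitz, and the model has one-step Wasserstein error at most $\epsilon_\cP$. Then the performance difference under the learned belief exceeds that under the true belief, in absolute value, by at most
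\[
L_V\,(1+L_\cP+\dots+L_\cP^{\Delta-1})\,\epsilon_\cP .
\]

The theorem compares two rollouts from a common state, but after one step the rollouts no longer share a state. The statement therefore cannot serve as its own induction hypothesis, and the known proofs bring in auxiliary objects to get around this. We strengthen the statement instead. \textbf{If the two rollouts may start from any two states, then the bound for $n+1$ steps is an average of the bound for $n$ steps.}

Section~\ref{sec:related} reviews the known proofs, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:approach} explains the idea. Section~\ref{sec:theory} states the theorem and compares the proofs. The complete proof is in Appendix~\ref{app:proof}. Our contributions are the following:
\begin{itemize}
\item We prove the theorem, for deterministic and stochastic delays and every $L_\cP\ge0$, by one induction on one inequality. We use no duality, no optimal coupling, no measurable selection and no regularity lemma.
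\item We make the result self-contained. The original proof starts from a performance difference identity, which we derive, and we state the two conventions on which it depends.
\end{itemize}

\section{Related Works}
\label{sec:related}
The geometric error bound is well known in model-based RL and in the perturbation theory of Markov chains. Some of the results below are stated for contracting, time-homogeneous chains, but their arguments carry over to our setting.

\paragraph{Distribution-based Proofs.}
\citet{wu2025} follow \citet[Theorem~1]{asadi2018} and derive a recursion for the Wasserstein distance between the two $n$-step distributions. The same recursion appears in recent work \citep[Appendix~L.3]{wang2026}, and \citet[Theorem~3.1]{rudolf2018} give a telescoped form. The recursion is short, but it applies the one-step hypotheses to distributions, whereas they are assumed for single states. One must first show that
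\begin{equation}
\label{eq:lift}
\cW(\mu\cP_\theta\|\mu\cP)\le\epsilon_\cP
\qquad\text{and}\qquad
\cW(\mu\cP\|\nu\cP)\le L_\cP\,\cW(\mu\|\nu)
\end{equation}
for each fixed action, where $\cP$ and $\cP_\theta$ are the true and learned kernels. This is usually done by Kantorovich--Rubinstein duality or by measurable selection of couplings.

\paragraph{Coupling-based Proofs.}
\citet[Theorem~19.2.1]{rudolf2024} couple entire paths, in what they call the simplest possible perturbation argument. Theirs is the closest proof to ours, and our one-step estimate~\eqref{eq:cross} is the one they use. They invoke a theorem that provides optimal couplings depending measurably on the pair of states. From these they build a Markov chain on the product space and bound the expected distance between its coordinates. We need neither that theorem nor that chain.

\paragraph{Value-based Proofs.}
Arguments in the style of the simulation lemma \citep{kearns2002} test each one-step error against a continuation value. With Wasserstein errors they need two estimates: a Lipschitz bound for every continuation value, and then a bound on the accumulated error. The first is either proved by its own induction \citep{neufeld2023} or assumed \citep[Appendix~C.5]{zhu2026}.

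\paragraph{Bisimulation Metrics and Performance Differences.}
Bounding a value difference at all pairs of states by induction is the method of \citet{ferns2004}. \citet[Theorem~3.3]{tao2025} apply it across two finite MDPs, with a bound defined as a fixed point. We take this device from that literature. Our observation is that, in the present problem, an explicit affine function of the state distance closes the induction and gives exactly the required constant. The identity that expresses the ground-truth term as a difference of values is due to \citet{liotet2022}, following \citet{kakade2002}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Delay-free and Delayed MDPs}
Consider a Markov decision process (MDP) with states $\cS$, actions $\cA$, transition kernel $\cP$, reward $\cR$ and discount $\gamma\in(0,1)$. The spaces $(\cS,d_\cS)$ and $(\cA,d_\cA)$ are complete separable metric spaces, and all kernels and functions are Borel. The value functions of a delay-free policy $\pi$ satisfy
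\begin{equation}
\label{eq:bellman}
Q^\pi(s,a)=\cR(s,a)+\gamma\,\E_{s'\sim\cP(\cdot|s,a)}V^\pi(s').
\end{equation}
A coupling of two distributions $\mu,\nu$ on $\cS$ is a random pair $(\hat Z,Z)$ with $\hat Z\sim\mu$ and $Z\sim\nu$. The $L_1$-Wasserstein distance $\cW(\mu\|\nu)$ is the infimum of $\E\,d_\cS(\hat Z,Z)$ over all couplings. It satisfies $\cW(\mu\|\nu)\le\cW(\mu\|\lambda)+\cW(\lambda\|\nu)$ for all distributions $\mu,\lambda,\nu$ \citep[Chapter~6]{villani2009}.

With delay $\Delta\ge1$, an augmented state $x=(s,w)\in\cX=\cS\times\cA^\Delta$ consists of the last observed state $s$ and the queue $w$ of pending actions. When the agent plays $a$, the oldest action leaves the queue and moves $s$ according to $\cP$, and $a$ joins the end of the queue.

\subsection{True and Learned Beliefs}
Let $\cP_\theta$ be a learned kernel. For an action $a$ and a function $f$ on $\cS$, put
\[
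P_af(s)=\E_{s'\sim\cP(\cdot|s,a)}f(s'),
\qquad
\hat P_af(s)=\E_{s'\sim\cP_\theta(\cdot|s,a)}f(s').
\]
For a queue $w=a_1\cdots a_n$ of any length, put $P_w=P_{a_1}\cdots P_{a_n}$ and $\hat P_w=\hat P_{a_1}\cdots\hat P_{a_n}$. The empty queue gives the identity. At $x=(s,w)$, the true belief $b$ and the recursively forecasting belief $b_\theta$ are the laws of the state reached by executing $w$ from $s$ under $\cP$ and $\cP_\theta$:
\[
\E_{b(\cdot|x)}f=P_wf(s),
\qquad
\E_{b_\theta(\cdot|x)}f=\hat P_wf(s).
\]

A delayed policy $\pi_\Delta$ started at $x_0=x$ generates augmented states $x_k$ and actions $a_k\sim\pi_\Delta(\cdot|x_k)$. Given these, draw $s_k\sim b(\cdot|x_k)$. The value of the policy is $V^{\pi_\Delta}(x)=\sum_{k\ge0}\gamma^k\,\E\,\cR(s_k,a_k)$, and its discounted occupancy is $d^{\pi_\Delta}_x=(1-\gamma)\sum_{k\ge0}\gamma^k\operatorname{Law}(x_k)$.

\section{Our Approach}
\label{sec:approach}
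\subsection{Comparing Two States}
Start the model at $\hat s$ and the environment at $s$, a distance $r$ apart, and play the same action in both. The model error contributes at most $\epsilon_\cP$ to the distance between the two next-state laws, and the initial gap contributes at most $L_\cP r$. Both hypotheses on the dynamics are thus summarized by the map
\[
\varphi(r)=\epsilon_\cP+L_\cP\,r .
\]
Write $\varphi^n$ for its $n$-th iterate, with $\varphi^0(r)=r$. The compounding error in the theorem is $\varphi^\Delta(0)$. This suggests proving the bound for every initial gap: for a queue $w$ of length $n$,
\[
\big|\hat P_wV^\pi(\hat s)-P_wV^\pi(s)\big|\le L_V\,\varphi^n\big(d_\cS(\hat s,s)\big).
\]

\subsection{Averaging over the First Step}
We lengthen the queue at its \emph{front}. The new transition then starts from two fixed states, where the hypotheses apply as they stand. It ends at a random pair of states, where the induction hypothesis applies. Since $\varphi^n$ is affine, averaging over that pair turns $\varphi^n$ into $\varphi^n\circ\varphi$.

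The coupling serves only to prove an inequality between two numbers, for one fixed pair $(\hat s,s)$. It is never composed with another coupling, so its dependence on $(\hat s,s)$ plays no role.

\section{Theoretical Analysis}
\label{sec:theory}
We first recall the quantities and hypotheses of \citet{wu2025}. We then state the theorem (Section~\ref{sec:main}) and compare our proof with the earlier ones (Section~\ref{sec:compare}).

\begin{definition}[Performance Differences \citep{liotet2022,wu2025}]
\label{def:perf}
For policies $\pi$ and $\pi_\Delta$ and a state $x\in\cX$, let
\begin{align*}
\Itrue_\Delta(x)&=\frac1{1-\gamma}\,
\E_{x'\sim d^{\pi_\Delta}_x,\ s\sim b(\cdot|x'),\ a\sim\pi_\Delta(\cdot|x')}
\big[V^\pi(s)-Q^\pi(s,a)\big],\\
\Irec_\Delta(x)&=\E_{b_\theta(\cdot|x)}V^\pi-V^{\pi_\Delta}(x).
\end{align*}
It is understood that $V^\pi$ and $\cR$ are integrable under the law in the first line, and $V^\pi$ under $b_\theta(\cdot|x)$. This is automatic for bounded rewards. For a stochastic delay $\delta\sim d_\Delta$ on $\{1,\dots,\Delta\}$, let $\Irec(x)=\E_\delta\,\Irec_\delta(x)$. A term with index $\delta$ uses the augmented state, beliefs and policy for delay $\delta$.
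\end{definition}

\begin{remark}[Conventions]
\citet{wu2025} write the occupancy with superscript $\pi$ and leave integrability implicit. We use the occupancy of $\pi_\Delta$, as in the result of \citet{liotet2022} that they cite. Their proof relies on both conventions, and Appendix~\ref{app:conventions} shows that the statement is false if either is dropped. They give no separate definition of $\Irec$ for stochastic delays; we use the average over $\delta$ with which their proof ends.
\end{remark}

\begin{definition}[Lipschitz Dynamics \citep{rachelson2010}]
\label{def:lp}
The MDP is $L_\cP$-Lipschitz if, for all $s,s'\in\cS$ and $a,a'\in\cA$,
\[
\cW\big(\cP(\cdot|s,a)\,\|\,\cP(\cdot|s',a')\big)\le L_\cP\big(d_\cS(s,s')+d_\cA(a,a')\big).
\]
\end{definition}

\begin{definition}[Lipschitz Value Function \citep{rachelson2010}]
\label{def:lv}
The function $V^\pi$ is $L_V$-Lipschitz if $|V^\pi(s)-V^\pi(s')|\le L_V\,d_\cS(s,s')$ for all $s,s'\in\cS$.
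\end{definition}

\citet{wu2025} assume $|\E_\mu V^\pi-\E_\nu V^\pi|\le L_V\cW(\mu\|\nu)$ for all $\mu,\nu$, where $L_V=L_Q(1+L_\pi)$ is built from the Lipschitz constants of $Q^\pi$ and $\pi$. Definition~\ref{def:lv} is the special case of point masses.

\subsection{Recursively Forecasting Belief: The Error Bound}
\label{sec:main}
\begin{assumption}[One-step Model Error]
\label{ass:model}
For all $s\in\cS$ and $a\in\cA$, we have $\cW\big(\cP_\theta(\cdot|s,a)\,\|\,\cP(\cdot|s,a)\big)\le\epsilon_\cP$.
\end{assumption}

\begin{theorem}[Compounding Error Bound of \citet{wu2025}, Proof in Appendix~\ref{app:proof}]
\label{thm:main}
Let the MDP be $L_\cP$-Lipschitz, let $V^\pi$ be $L_V$-Lipschitz, and let Assumption~\ref{ass:model} hold. For a deterministic delay $\Delta$ and every $x\in\cX$,
\[
\big|\Irec_\Delta(x)\big|\le\big|\Itrue_\Delta(x)\big|+L_V\frac{1-L_\cP^\Delta}{1-L_\cP}\,\epsilon_\cP .
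\]
For a stochastic delay $\delta\sim d_\Delta$,
\[
\big|\Irec(x)\big|\le\E_\delta\left[\big|\Itrue_\delta(x)\big|+L_V\frac{1-L_\cP^\delta}{1-L_\cP}\,\epsilon_\cP\right].
\]
When $L_\cP=1$, the two fractions are read as $\Delta$ and $\delta$.
\end{theorem}

\begin{remark}[What the Proof Uses]
\label{rem:cross}
The hypotheses on the dynamics enter only through the one-step estimate~\eqref{eq:cross}. That estimate also holds if $\cP_\theta$ is $L_\cP$-Lipschitz in place of $\cP$. One may therefore use the smaller of the two Lipschitz constants, as \citet{asadi2018} do. It can even hold when neither kernel is continuous. For example, the maps $s\mapsto\lfloor s\rfloor$ and $s\mapsto\lceil s\rceil$ on $\mathbb R$ satisfy it with $\varphi(r)=2+r$.
\end{remark}

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}
Table~\ref{tab:compare} lists what each argument needs in order to bound $|\E_{b_\theta}V^\pi-\E_bV^\pi|$. The passage from this bound to Theorem~\ref{thm:main} is the same for all of them.

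\begin{table}[h]
\centering
\caption{Ingredients of the proofs, apart from the definition of $\cW$ and its triangle inequality.}
\label{tab:compare}
\smallskip
\begin{tabular}{lp{0.24\linewidth}p{0.44\linewidth}}
\toprule
Proof & Quantity bounded & Auxiliary results \\
\midrule
Distribution-based & distance between beliefs & both inequalities in~\eqref{eq:lift}, by duality or measurable selection \\
Coupling-based & distance between paths & a measurable family of optimal couplings; a chain on $\cS\times\cS$ with the correct marginals \\
Value-based & value gap at one state & a Lipschitz bound for every continuation value $P_wV^\pi$ \\
This paper & value gap at two states & none \\
\bottomrule
\end{tabular}
\end{table}

Our proof keeps the one-step estimate and the recursion of the coupling-based proof and drops everything else. The value-based proof is also elementary, and it does not need the triangle inequality for $\cW$, so the gain over it is smaller: we carry one estimate through the horizon instead of two. The Lipschitz bound on continuation values is not hidden in our induction. In the example of Remark~\ref{rem:cross}, the function $P_af$ is discontinuous for $f(s)=s$, yet our argument applies unchanged.

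\subsection{Limitations}
\paragraph{Scope of the Simplification.}
What we simplify is the compounding-error estimate. The performance difference identity is proved by the usual telescoping sum, and we claim no novelty for it.

\paragraph{Size of the Bound.}
We do not improve the constant. The geometric sum is already attained by deterministic linear dynamics \citep{asadi2018}.

\section{Conclusion}
We have given a self-contained proof of the performance bound of \citet{wu2025} for recursively forecasting beliefs. Once the model and the environment may start from different states, each pending action costs one application of the map $r\mapsto\epsilon_\cP+L_\cP r$. The compounding error is the $\Delta$-th iterate of this map at zero.

\appendix

\section{Theoretical Analysis: The Complete Proof}
\label{app:proof}

\begin{theorem}[Compounding Error Bound, Restated]
Under the hypotheses of Theorem~\ref{thm:main}, let $\varphi(r)=\epsilon_\cP+L_\cP r$, so that $\varphi^n(0)=(1+L_\cP+\dots+L_\cP^{n-1})\epsilon_\cP$. Then
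\[
\big|\Irec_\Delta(x)\big|\le\big|\Itrue_\Delta(x)\big|+L_V\varphi^\Delta(0),
\qquad
\big|\Irec(x)\big|\le\E_\delta\Big[\big|\Itrue_\delta(x)\big|+L_V\varphi^\delta(0)\Big].
\]
\end{theorem}

\begin{proof}
\emph{The compounding error.}
The triangle inequality through $\cP(\cdot|\hat s,a)$ gives, for all $\hat s,s,a$,
\begin{equation}
\label{eq:cross}
\cW\big(\cP_\theta(\cdot|\hat s,a)\,\|\,\cP(\cdot|s,a)\big)\le\varphi\big(d_\cS(\hat s,s)\big).
\end{equation}
Let $f$ be bounded and $L_V$-Lipschitz. We claim that every queue $w$ of length $n$ satisfies
\begin{equation}
\label{eq:claim}
\big|\hat P_wf(\hat s)-P_wf(s)\big|\le L_V\,\varphi^n\big(d_\cS(\hat s,s)\big)
\qquad\text{for all }\hat s,s\in\cS .
\end{equation}
For $n=0$ this is the Lipschitz property of $f$. Suppose it holds for $w$, and let $(\hat Z,Z)$ be any coupling of $\cP_\theta(\cdot|\hat s,a)$ and $\cP(\cdot|s,a)$. Since $\varphi^n$ is affine,
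\[
\big|\hat P_{aw}f(\hat s)-P_{aw}f(s)\big|
=\big|\E\big[\hat P_wf(\hat Z)-P_wf(Z)\big]\big|
\le L_V\,\varphi^n\big(\E\,d_\cS(\hat Z,Z)\big).
\]
Take the infimum over couplings and apply~\eqref{eq:cross}. As $\varphi^n$ is continuous and nondecreasing, this gives~\eqref{eq:claim} for $aw$ and proves the claim.

For $x=(s,w)$, take $\hat s=s$ and $f=V^\pi$ to obtain
\begin{equation}
\label{eq:gap}
\big|\E_{b_\theta(\cdot|x)}V^\pi-\E_{b(\cdot|x)}V^\pi\big|\le L_V\,\varphi^\Delta(0).
\end{equation}
(If $V^\pi$ is unbounded, clip it to $[-M,M]$, which keeps it $L_V$-Lipschitz, and let $M\to\infty$ by dominated convergence.)

\emph{The ground-truth term.}
Let $(x_k,a_k,s_k)$ be generated by $\pi_\Delta$ from $x$ as in Section~\ref{sec:prelim}, and put $v_k=\E\,V^\pi(s_k)$. Given $x_k=(z,u)$ and $a_k$, the state $s_{k+1}$ results from executing the queue $ua_k$ from $z$. Indeed, the transition to $x_{k+1}$ executes its first action, and the belief executes the rest. Hence $v_{k+1}=\E\,P_{a_k}V^\pi(s_k)$, and~\eqref{eq:bellman} gives $\E\,Q^\pi(s_k,a_k)=\E\,\cR(s_k,a_k)+\gamma v_{k+1}$. Therefore
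\begin{equation}
\label{eq:identity}
\Itrue_\Delta(x)
=\sum_{k\ge0}\gamma^k\big(v_k-\gamma v_{k+1}-\E\,\cR(s_k,a_k)\big)
=\E_{b(\cdot|x)}V^\pi-V^{\pi_\Delta}(x),
\end{equation}
where all series converge absolutely by the integrability in Definition~\ref{def:perf}.

By~\eqref{eq:identity}, the left side of~\eqref{eq:gap} equals $|\Irec_\Delta(x)-\Itrue_\Delta(x)|$, which proves the first bound. For the second, apply the first to each $\delta$ and use $|\E_\delta\Irec_\delta(x)|\le\E_\delta|\Irec_\delta(x)|$.
\end{proof}

\section{Necessity of the Conventions}
\label{app:conventions}
The following examples are not used in the proof. In both, $\Delta=1$, the next state equals the action, $\cP_\theta=\cP$, and $\pi$ always plays $0$. The Lipschitz hypotheses hold, $\epsilon_\cP=0$, and both beliefs at $(s,a)$ are the point mass at $a$. The theorem would thus assert $|\Irec_1(x)|\le|\Itrue_1(x)|$.

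\paragraph{Occupancy.}
Take $\cS=\cA=\{0,1\}$ and $\cR(s,a)=sa$, so that $V^\pi=0$ and $Q^\pi(s,a)=sa$. Let $\pi_\Delta$ always play $1$, and let $x=(0,0)$. Then $\Irec_1(x)=-\gamma/(1-\gamma)$. Under $\pi$ the augmented state stays at $(0,0)$, so using the occupancy of $\pi$ would give $\Itrue_1(x)=0$.

\paragraph{Integrability.}
Take $\cS=\cA=\mathbb R$ and $\cR(s,a)=s-\gamma a$, so that $V^\pi(s)=Q^\pi(s,a)=s$ and the integrand of $\Itrue_1$ vanishes. Let $\pi_\Delta$ play $a/\gamma$ at $(s,a)$, and let $x=(0,1)$. Every reward is $0$, so $\Irec_1(x)=1$. Here $s_k=\gamma^{-k}$, and $V^\pi$ is not integrable under the discounted law of Definition~\ref{def:perf}.

\end{document}
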